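# Which Portfolio Constraints Preserve Equilibrium? A Trichotomy for Polyhedral Constraints in Two-Period Economies with Real Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

With real assets, equilibrium always exists if all short sales are bounded, and it exists generically if none is. We determine what happens under every system of polyhedral portfolio constraints that permits zero trade. The setting is a two-period exchange economy with smooth, strictly concave utilities and positive endowments. Let $R$ be the cone of asset reallocations that can be scaled up without limit. If $R=\{0\}$, equilibrium always exists. If $R$ is a non-zero linear subspace, it exists for every asset structure and almost all endowments, but not always. In every other case there is an open set of logarithmic utilities, endowments and asset structures with no equilibrium, provided that there are at least as many states as assets and enough goods (two suffice for box constraints). One short-sale bound on one consumer has this effect. With four consumers, four goods, participation restrictions and a single ban on short sales, it is NP-hard to distinguish economies near which equilibrium always exists from economies near which it never does.

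**Keywords:** General equilibrium, incomplete markets, portfolio constraints, existence and computation of equilibria.

**JEL classification:** C62; C63; D52.

## 1 Introduction

The existence theory for general equilibrium with incomplete markets (GEI) and real assets rests on two results. Radner (1972) proved existence when every short position is bounded. Hart (1975) showed that equilibrium may fail without bounds, and Duffie and Shafer (1985) showed that this failure is exceptional: it disappears under a generic perturbation of endowments and assets. See also Husseini et al. (1990), Bottazzi (1995) and Anderson and Raimondo (2007).

Computational work has moved into the territory between these results. The interior-point method of Esteban-Bravo (2004) accepts a finite or infinite bound on each variable separately. That paper imposes portfolio bounds to restore equilibrium in Hart's example, treats them in part as a numerical device, and takes divergence of the iterates as the sign that no equilibrium exists. Two questions arise. For which patterns of bounds is there an equilibrium to compute? And can an efficient algorithm tell when there is none?

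Three lines of work bear on the first question. With nominal or numéraire assets, existence holds under general linear inequality constraints (Aouani and Cornet, 2009). With real assets, generic existence is known for particular restrictions, namely linear participation constraints (Polemarchakis and Siconolfi, 1997) and wealth-dependent credit limits (Hoelle et al., 2012). Robust non-existence is known when the model is changed to include options (Polemarchakis and Ku, 1990), production (Momi, 2001), or preferences that are not strictly convex (Busch and Govindan, 2004).

This paper answers the first question for all polyhedral constraints that permit zero trade, in two-period economies with smooth preferences. Generic existence survives exactly when every reallocation of assets that can be scaled up without limit can also be reversed without limit. If this condition holds, it is enough to perturb endowments. If it fails, there are economies in which no small change of endowments, utility weights or assets restores equilibrium. The condition resembles that of Hart (1974) for securities markets, but it involves the constraints alone.

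In particular, bounding some short sales can be worse than bounding all or none. Take two consumers with logarithmic utilities, two goods and two assets with strictly positive payoffs. If one consumer faces a short-sale bound on one asset, an open set of economies has no equilibrium. To our knowledge, neither this phenomenon nor the classification has been published.

The answer to the second question is negative unless P = NP. Deciding existence is known to be hard for Arrow–Debreu markets that violate the usual sufficient conditions (Garg et al., 2017). Our hard instances have logarithmic utilities and positive endowments, and their answer is stable under perturbations of inverse-polynomial size.

The existence proof uses limits of asset spans, following Duffie and Shafer (1985). It follows a path through the prices at which the span collapses, as Brown et al. (1996) do, but relies on the parity of real algebraic curves instead of transversality. The non-existence proofs turn Hart's mechanism into one that perturbations cannot remove.

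Section 2 states the classification, and Section 3 gives its computational consequences. Section 4 contains two examples and Section 5 concludes. The longer proofs are in Appendix A.

## 2 The GEI model with portfolio constraints

There are $I\ge2$ consumers, $D$ goods and $C$ assets. Date 0 is state $s=0$, and one of the states $s=1,\dots,S$ occurs at date 1. Asset $c$ delivers the bundle $A^c_s\in\mathbb R^D$ in state $s\geq 1$. At spot prices $p$, the return matrix $V=V(p)$ has entries $p_s\cdot A^c_s$. Consumer $i$ has an endowment $w_i\gg0$, a utility function $u_i$ on $\mathbb R^{D(S+1)}_{++}$ and a portfolio set $\Theta_i\subset\mathbb R^C$. We assume throughout:

**A.1.** Each $u_i$ is $C^2$, with positive gradient and negative definite Hessian, and its upper contour sets are closed in $\mathbb R^{D(S+1)}$.

**A.2.** $\Theta_i=\{\theta: G_i\theta\le h_i\}$ for some matrix $G_i$ and vector $h_i\ge0$.

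Given spot prices $p$ and asset prices $q$, consumer $i$ solves

$$\max\, u_i(x_i)\quad\text{s.t.}\quad \theta_i\in\Theta_i,\quad p_0\cdot(x_{i0}-w_{i0})\le-q\cdot\theta_i,\quad p_s\cdot(x_{is}-w_{is})\le (V\theta_i)_s\ \ (s\ge1).\tag{1}$$

An *equilibrium* consists of prices and solutions of (1) with $\sum_i x_i=\sum_iw_i$ and $\sum_i\theta_i=0$. We normalize each $p_s$ to lie in the unit simplex $\Delta$.

Write $\tau_{is}=p_s\cdot(x_{is}-w_{is})$ for the transfers. A feasible plan solves (1) if and only if the budget constraints bind and there are state prices $\pi_i\in\mathbb R^S_{++}$ such that

$$\nabla u_i(x_i)\ \text{is proportional to}\ P_i:=(p_0,\pi_{i1}p_1,\dots,\pi_{iS}p_S),\qquad (V^T\pi_i-q)\cdot(\theta-\theta_i)\le0\ \ \forall\theta\in\Theta_i.\tag{2}$$

Let $R_i=\{r:G_ir\le0\}$. The cone of *unlimited reallocations* is

$$R=\Big\{(r_1,\dots,r_I): r_i\in R_i,\ \sum_ir_i=0\Big\}.$$

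Taking $\theta=0$ in (2), and then taking $\theta=\theta_i+r_i$ and summing over $i$, gives two inequalities that hold at every equilibrium:

$$\tau_{i0}+\sum_{s\ge1}\pi_{is}\tau_{is}\ge0,\tag{3}$$

$$\sum_i\pi_i\cdot Vr_i\le0\qquad\forall r\in R.\tag{4}$$

An economy is *logarithmic* if $u_i=\sum_{s,d}\alpha_{isd}\log x_{isd}$ with $\alpha\gg0$. For fixed constraints we identify it with the point $(\alpha,w,A)$ and use the maximum norm. Put $a_{is}=\sum_d\alpha_{isd}$, $m_{is}=p_s\cdot x_{is}$ and $\mu_{is}=a_{is}/m_{is}$. Then $p_{sd}x_{isd}=\alpha_{isd}m_{is}/a_{is}$ and $\pi_{is}=\mu_{is}/\mu_{i0}$.

**Theorem 1 (Classification of portfolio constraints).** *Fix $I$, $C$ and portfolio sets satisfying A.2.*

*(a) If $R=\{0\}$, every economy satisfying A.1 has an equilibrium.*

*(b) Suppose that $R$ is a linear subspace. For all $S$, $D$, $A$ and utilities satisfying A.1, an equilibrium exists for all endowments outside a relatively closed set of measure zero. If $R\neq\{0\}$, then for all $S\geq1$ and $D\ge2$ some logarithmic economy has no equilibrium.*

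*(c) Suppose that $R$ is not a linear subspace. If $S\ge C$ and $D\ge\min\{I,C+1\}$, there is a non-empty open set of logarithmic economies with no equilibrium. For box constraints, $D\ge2$ is enough. If some asset is unconstrained for every consumer, the open set can be chosen so that $A\gg0$.*

Part (a) is essentially Radner's theorem, and is included for completeness.

For box constraints $\underline\theta_{ic}\le\theta_{ic}\le\overline\theta_{ic}$, the three cases can be read off from the pattern of infinite entries. Call asset $c$:

- *bounded* if there are no consumers $i\ne j$ with $\overline\theta_{ic}=+\infty$ and $\underline\theta_{jc}=-\infty$;
- *one-way* if it is not bounded and some consumer has exactly one finite bound on it.

**Corollary 2.** *Under box constraints that permit zero trade, case (a) holds if and only if every asset is bounded. Case (c) holds if and only if some asset is one-way.*

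**Proof.** The cone $R$ is the product of one cone for each asset, and that cone is $\{0\}$ exactly when the asset is bounded. If every consumer has zero or two finite bounds on the asset, the cone is a subspace. Suppose the asset is one-way and, say, consumer $i$ has only a lower bound. Some $j\neq i$ has no lower bound. A sale from $j$ to $i$ then belongs to the cone, and its reverse does not. The case of an upper bound is symmetric. ■

## 3 Bounds and the computation of equilibria

### 3.1 Artificial bounds and stopping criteria

A solver usually stops when the residual of the equilibrium conditions is small. The next result shows that, without control of the portfolios, this test carries no information about existence.

**Proposition 3.** *Take any economy satisfying A.1 and A.2, and add the bounds $|\theta_{ic}|\le E$. The new economy has an equilibrium. Each of its equilibria satisfies the Kuhn–Tucker and market-clearing conditions of the original economy exactly, except for a residual $O(1/E)$ in the portfolio stationarity equations. If the original economy has no equilibrium, some added bound binds for every $E$.*

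**Proof.** Existence follows from Theorem 1(a). Let $\nu_i\geq0$ be the multipliers of the original constraints and $\nu_i^\pm\geq0$ those of the added bounds, so that $V^T\pi_i-q-G_i^T\nu_i=\nu_i^+-\nu_i^-$. Multiplying by $\theta_i$ and using complementary slackness,

$$P_i\cdot(x_i-w_i)=h_i\cdot\nu_i+E\,\|\nu_i^++\nu_i^-\|_1 .$$

The bundle $x_i$ is feasible and at least as good as $w_i$. It therefore lies in a compact subset of the open orthant that does not depend on $E$. By (2), $P_i$ is a continuous function of $x_i$. So the left side is bounded, and $\nu_i^\pm=O(1/E)$. If no added bound binds, the residual is zero and we have an equilibrium of the original economy. ■

In case (b), for almost all endowments, large artificial bounds leave some true equilibrium intact. On the open set of case (c), they bind however large they are, while the residual tends to zero.

### 3.2 Deciding whether an equilibrium exists

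**Theorem 4.** *Consider logarithmic economies with four consumers and four goods. Each position $\theta_{ic}$ is either free or fixed at zero, except for one position that must be non-negative. Given such an economy with rational data and a number $\varepsilon>0$, it is NP-hard to distinguish between the following cases:*

*(Y) every economy within distance $\varepsilon$ has an equilibrium;*

*(N) no economy within distance $\varepsilon$ has an equilibrium.*

*This remains true when $1/\varepsilon$ is bounded by a polynomial in $S$.*

Thus, unless P = NP, no polynomial-time algorithm can always either return an equilibrium of an $\varepsilon$-close economy or report correctly that the given economy has none. If the single sign restriction is lifted, $R$ becomes a subspace and case (N) is impossible by Theorem 1(b).

## 4 Examples

The first example shows the mechanism of case (c) in closed form.

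**Example 5 (A short-sale bound on one consumer).** Let $I=D=2$ and $S=C=1$, with

$$u_i=\tfrac12\log x_{i01}+\tfrac12\log x_{i02}+\beta_i\log x_{i11}+(1-\beta_i)\log x_{i12},\qquad\beta_1=\tfrac13,\quad\beta_2=\tfrac23 .$$

The endowments are $w_1=(1,1;3,3)$ and $w_2=(3,3;1,1)$, and the asset delivers $(-13,11)$.

Let $\tau$ be the date-1 transfer to consumer 2. Market clearing gives $p_{11}=(5+\tau)/12$, so $V=1-2\tau$. Since $\tau=V\theta_2$, we have $\tau\ne\frac12$ and $\theta_2=\tau/(1-2\tau)$. If consumer 1 is unconstrained, then $q=\pi_1V$, and

$$\pi_1=\frac1{3-2\tau},\qquad \pi_2-\pi_1=\frac{8(1-\tau)}{(3-2\tau)(1+\tau)} .$$

Without constraints, the equilibrium is $\tau=1$, $\theta_2=-1$.

Now impose $\theta_2\ge-E$ with $0\le E<1$. By (2), $(\pi_2-\pi_1)V\le0$. This forces $\frac12<\tau\le1$ and hence $\theta_2\le-1$, so there is no equilibrium. Imposing the same bound on consumer 1 as well restores one, by Theorem 1(a).

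Consumer 2 wants to save. If $V>0$, her purchases drive $V$ below zero. If $V<0$, saving requires a short sale, which is limited. At $\theta_2=T>0$, every equilibrium condition can be met except her stationarity equation. Its residual is $8(1+T)/((3+4T)(1+3T))$, which tends to zero as $T\to\infty$.

The second example, in the style of Hart (1975), proves the last assertion of Theorem 1(b).

**Example 6 (Non-existence when $R$ is a non-zero subspace).** Choose $r\in R$ and $v\in\mathbb R^C$ so that the numbers $\kappa_i=v\cdot r_i$ are not all zero and $|\kappa_i|\le\frac12$. They sum to zero. Take logarithmic utilities with all $a_{is}=1$ and $\alpha_{i11}=(1+\kappa_i)/2$. Consumer $i$ owns $1+\kappa_i$ units of every good in state 0, $1-\kappa_i$ units in state 1, and one unit in any other state. Asset $c$ delivers $v_c(1,-1,\dots,-1)$ in state 1 and nothing elsewhere.

The return of asset $c$ in state 1 is $v_ct$, where market clearing gives

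$$t=2p_{11}-1=\frac1I\sum_i\kappa_im_{i1}.$$

If $t=0$, there are no transfers in state 1, and then $t=-\sum_i\kappa_i^2/I\neq0$. So $t\ne0$.

Write $\pi_i=m_{i0}/m_{i1}$. Inequality (4), applied to $\pm r$, gives $\sum_i\pi_i\kappa_i=0$. Inequality (3) reads

$$2m_{i0}=2\pi_im_{i1}\ge(1+\kappa_i)+\pi_i(1-\kappa_i).$$

Summing over $i$ gives $\sum_i(1+\kappa_i)\pi_i\le I$. Dividing by $\pi_i$ before summing gives $\sum_i(1+\kappa_i)/\pi_i\le I$. Since $\pi_i+1/\pi_i\ge2$, every $\pi_i$ equals 1. Then $m_{i1}\ge1$ for all $i$, so $m_{i1}=1$ and $t=0$, a contradiction.

## 5 Summary and conclusions

In two-period economies with real assets and smooth preferences, the cone $R$ determines whether polyhedral constraints guarantee existence always, guarantee it generically, or allow it to fail robustly. For box constraints, the test is to look for a one-way asset. With such an asset and participation restrictions, even a robust version of the existence question is NP-hard.

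The classification concerns all asset structures at once. A particular structure, such as one with numéraire assets, may be safe even in case (c). We have not treated longer horizons, non-polyhedral constraints, or constraints that depend on prices.

## 6 Appendix A. Proofs

We use *Hoffman's lemma* (Hoffman, 1952). It states that the distance from a point to a non-empty polyhedron is at most a constant times the violation of the defining inequalities, where the constant depends only on the constraint matrix.

We also use standard facts about semialgebraic sets (Bochnak et al., 1998). Such a set is a finite union of smooth manifolds, and it is a finite graph if it is compact and one-dimensional. Its Zariski closure has the same dimension. The points added by taking its Euclidean closure form a set of smaller dimension. Its dimension is at most that of a projection plus the largest dimension of a fibre.

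### 6.1 Existence

The first lemma extends Brouwer's theorem to maps with points of indeterminacy. The homotopy is that of Chow et al. (1978).

**Lemma 7.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex with non-empty interior. Let $F$ be a rational map with denominator $g\not\equiv0$. Put $U=\{g\ne0\}$, and suppose that $F$ is bounded on $\mathcal K\cap U$. Let $\Gamma$ be the closure of the graph of $F$ over $\mathcal K\cap U$. For every continuous $\Phi:\Gamma\to\mathcal K$ there is $(\xi,\Pi)\in\Gamma$ with $\Phi(\xi,\Pi)=\xi$.*

**Proof.** Suppose not. Since $\Gamma$ is compact, we may shrink $\Phi$ slightly towards an interior point and approximate it uniformly. We may thus assume that $\Phi$ is polynomial, that $\Phi(\Gamma)\subset\operatorname{int}\mathcal K$, and that $|\Phi(\xi,\Pi)-\xi|\ge\varepsilon>0$ on $\Gamma$.

Put $f(\xi)=\Phi(\xi,F(\xi))$. By Sard's theorem, the map $(\xi,t)\mapsto(\xi-tf(\xi))/(1-t)$ has a regular value $\xi_0\in U\cap\operatorname{int}\mathcal K$. Hence

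$$M=\{(\xi,t):\xi\in U,\ t\ne1,\ \xi=(1-t)\xi_0+tf(\xi)\}$$

is a smooth curve. It is an algebraic set with the zeros of $g(\xi)(1-t)$ removed. Its Zariski closure $M^*$ has dimension one, and no irreducible component of $M^*$ lies within those zeros. So $M^*\setminus M$ is finite. An even number of half-branches leaves each point of a real algebraic curve (Milnor, 1968, Lemma 3.3).

Let $X$ be the closure of $M\cap(\mathcal K\times(0,1))$. It is a finite graph. On $M\cap(\mathcal K\times(0,1))$:

- $\xi$ stays in a compact subset of $\operatorname{int}\mathcal K$;
- $\varepsilon\le|\xi-f(\xi)|\le(1-t)\operatorname{diam}\mathcal K$, so $t$ stays away from 1;
- $|\xi-\xi_0|\le t\operatorname{diam}\mathcal K$.

Thus every point of $X$ other than $(\xi_0,0)$ lies in $\operatorname{int}\mathcal K\times(0,1)$. In that open set, $X$ is $M^*$ without its isolated points, so these points have even degree. By the implicit function theorem, exactly one edge ends at $(\xi_0,0)$. But a finite graph cannot have exactly one vertex of odd degree. ■

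For the rest of this subsection, $R$ is a subspace. The polyhedron $\Theta=\{\theta\in\prod_i\Theta_i:\sum_i\theta_i=0\}$ has recession cone $R$. Hence $\Theta=R+B$, where $B=\Theta\cap R^\perp$ is a polytope.

**Lemma 8.** *There are continuous semialgebraic functions $q(v)\in\mathbb R^C$ and $\sigma_i(v)\ge0$ of $v=(v_1,\dots,v_I)\in\mathbb R^{CI}$ with two properties. First, $\sum_i\sigma_i(v)=\max_{b\in B}v\cdot b$. Second, if $v\in R^\perp$, then $(v_i-q(v))\cdot\theta\le\sigma_i(v)$ for all $\theta\in\Theta_i$.*

**Proof.** For $v\in R^\perp$, the linear program $\max_{\theta\in\Theta}v\cdot\theta$ has value $\max_{b\in B}v\cdot b$. By duality, the polyhedron

$$\Big\{(q,\nu):\ \nu_i\ge0,\ \ G_i^T\nu_i+q=v_i,\ \ \sum_ih_i\cdot\nu_i=\max_{b\in B}v\cdot b\Big\}$$

is non-empty. By Hoffman's lemma it varies continuously with $v$ in the Hausdorff distance. Its point of least norm is therefore continuous, and it is semialgebraic. Take this point and put $\sigma_i=h_i\cdot\nu_i$. Extend the functions to all $v$ by orthogonal projection onto $R^\perp$, which does not change $v\cdot b$ for $b\in B$. ■

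Write $\mathbf V\theta=(V\theta_1,\dots,V\theta_I)\in\mathbb R^{SI}$. Fix a basis of $R$, and select a largest set of basis vectors whose images under $\mathbf V(p)$ are independent for some $p$. Let $Y(p)$ have these images as columns, and let $U=\{p:\det Y^TY\ne0\}$. On $U$, the orthogonal projector onto $\mathbf V(p)R$ is the bounded rational map $Y(Y^TY)^{-1}Y^T$. If the selected set is empty, the projector is zero and $U$ is everything.

Let $\Gamma$ be the closure of the graph of this projector over $\Delta^{S+1}\cap U$. For $(p,\Pi)\in\Gamma$, the matrix $\Pi$ is an orthogonal projector. Its range $L$ contains $\mathbf V(p)R$, with equality if $p\in U$. Every $\ell\in L$ satisfies $\sum_i\ell_i=0$.

Let $\tau^+$ collect the date-1 transfers, and put $v_i=V^T\pi_i$. A *pseudo-equilibrium* consists of $(p,\Pi)\in\Gamma$, state prices $\pi$, vectors $\ell\in L$ and $b\in B$, and an allocation $x$ with $\sum_i(x_i-w_i)=0$, such that $\nabla u_i(x_i)$ is proportional to $P_i$ and

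$$\tau^+=\ell+\mathbf Vb,\qquad\Pi\pi=0,\qquad v\cdot b=\sum_i\sigma_i(v),\qquad P_i\cdot(x_i-w_i)=\sigma_i(v).\tag{5}$$

**Lemma 9.** *A pseudo-equilibrium exists for every $w\gg0$. If its price vector lies in $U$, it yields an equilibrium.*

**Proof.** Let $W=\sum_iw_i$. The set $X_i=\{x:u_i(x)\ge u_i(w_i/2),\ x\le2W\}$ is compact, convex and contained in the open orthant. For a large number $H$, take

$$\xi=(p,\pi,\ell,b)\in\mathcal K=\Delta^{S+1}\times[0,H]^{SI}\times\{|\ell|\le H\}\times B .$$

Let $x_i$ maximize $u_i$ over $X_i$ subject to $P_i\cdot(x_i-w_i)\le\sigma_i(v)$. The bundle $w_i/2$ satisfies this inequality strictly, so $x_i$ is continuous in $\xi$. Also $u_i(x_i)\ge u_i(w_i)$. Let $\zeta_s=\sum_i(x_{is}-w_{is})$ and $e=\tau^+-\ell-\mathbf Vb$. Define $\Phi(\xi,\Pi)$ as the nearest point of $\mathcal K$ to

$$\big((p_s+\zeta_s)_s,\ \ \pi+e,\ \ \Pi(\ell+\pi),\ \ b+v\big).$$

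Lemma 7, applied in the affine hull of $\mathcal K$, gives a fixed point. At that point,

$$p_s\cdot\zeta_s=\max_d\zeta_{sd},\qquad\pi\cdot e=H\sum_{i,s}\max(e_{is},0),\qquad\ell\in L,\qquad\pi\cdot\ell=H|\Pi\pi|,\qquad v\cdot b=\sum_i\sigma_i .$$

Adding the budget inequalities gives

$$p_0\cdot\zeta_0+\pi\cdot e+\pi\cdot\ell\le0.\tag{6}$$

The last two terms are non-negative, so $\zeta_0\le0$. Since $p_0\cdot\zeta_0\ge-\|W\|_\infty$, for $s\geq1$ we also get

$$\max_d\zeta_{sd}=\sum_ie_{is}\le\|W\|_\infty/H .$$

For large $H$ it follows that $x_i\ll2W$. Thus $x_i$ is interior to $X_i$, its budget constraint binds, and $\nabla u_i(x_i)$ is proportional to $P_i$. In particular, $p\gg0$ and (6) is an equality.

The number $\pi_{is}$ is now a ratio of sums of marginal utilities at a point of $X_i$. So $0<\pi_{is}<H$ for large $H$, which forces $e=0$. The vectors $\tau^+$ and $\mathbf Vb$ are bounded independently of $H$. Hence $|\ell|<H$ for large $H$, which forces $\Pi\pi=0$. We conclude that $\max_d\zeta_{sd}=p_s\cdot\zeta_s=0$ for all $s\geq0$, so $\zeta=0$. This proves the first assertion.

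Now suppose $p\in U$. Then $\ell=\mathbf Vr$ for some $r\in R$, and $v\in R^\perp$. Put $\theta=r+b\in\Theta$ and $q=q(v)$. We have

$$\sum_i(v_i-q)\cdot\theta_i=v\cdot b=\sum_i\sigma_i .$$

By Lemma 8, $(v_i-q)\cdot\theta_i=\sigma_i$ for each $i$, and $\theta_i$ maximizes this linear form on $\Theta_i$. The last equation of (5) gives $\tau_{i0}=\sigma_i-v_i\cdot\theta_i=-q\cdot\theta_i$. So the budget constraints bind and (2) holds. ■

**Proof of Theorem 1(a) and (b).** If $R=\{0\}$, every price vector lies in $U$, and (a) follows from Lemma 9.

For (b), let $\mathcal W$ be the set of endowments that have a pseudo-equilibrium with $p\notin U$. By Lemma 9 and Example 6, it suffices to show that $\mathcal W$ is relatively closed and null.

Consider a sequence in $\mathcal W$ that converges to some $w\gg0$. The corresponding allocations are feasible and individually rational, so they stay in a compact subset of the open orthant. The other variables are then bounded. All the defining conditions, including $p\notin U$, pass to the limit. So $\mathcal W$ is relatively closed.

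To count dimensions, let $z_i=x_i-w_i$. Let $Z$ be the set of tuples $(p,\Pi,\pi,z)$ with $p,\pi\gg0$, $(p,\Pi)\in\Gamma$, $p\notin U$ and $\sum_iz_i=0$ that satisfy (5) for some $\ell\in L$ and $b\in B$. This set is semialgebraic and does not depend on $w$.

- The pair $(p,\Pi)$ lies in the closure of a graph but not in the graph. It ranges over a set of dimension at most $(D-1)(S+1)-1$.
- Given $(p,\Pi)$, the vector $\pi$ is normal to the polyhedron $L+\mathbf VB$ at $\tau^+$. So $(\tau^+,\pi)$ lies in a finite union of products of a face and its normal cone. Each has dimension $SI$.
- The date-0 transfers are then fixed by (5).
- Given all transfers, $z$ ranges over an affine space of dimension $(I-1)(D-1)(S+1)$.

Adding these numbers gives $\dim Z+I\le ID(S+1)-1$.

Under A.1, the Walrasian demand $f_i(P,y)$ at prices $P\gg0$ and wealth $y>0$ is $C^1$ (Debreu, 1972). Every $w\in\mathcal W$ has the form $w_i=f_i(P_i,y_i)-z_i$. Hence $\mathcal W$ lies in a $C^1$ image of $Z\times\mathbb R^I_{++}$, which has measure zero in $\mathbb R^{ID(S+1)}$. ■

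### 6.2 Robust non-existence

Both remaining proofs use economies with little trade. Call consumers $1,\dots,n$ *active*, where $n\le D$. Fix vectors $g_1,\dots,g_n\in\mathbb R^S$ and a small $\eta>0$. The *reference data* are as follows.

- An active consumer owns $1/\eta$ units of each good at date 0 and one unit of each good in every other state.
- Her weights are $\alpha_{isd}=a_{is}\beta_{id}$, where $a_{i0}=1/\eta$ and $a_{is}=1+\eta g_{is}$ for $s\ge1$. Here $\beta_{ii}=2/(D+1)$, and $\beta_{id}=1/(D+1)$ for $d\ne i$.
- Every other consumer owns $\eta^2$ units of each good in every state and has unit weights.

For active $i$, put $y_i=(\tau_{i1},\dots,\tau_{iS})/\eta$. In the next lemma, the constants in $O(\cdot)$ and the required lower bound on $1/\eta$ are polynomial in $I$, $S$, $D$ and $\max_i|g_i|$.

**Lemma 10.** *Let $(\alpha,w)$ be within $\eta^3$ of the reference data. For any assets and any constraints satisfying A.2, every equilibrium satisfies $y_i=O(1)$ and $\sum_{i\le n}y_i=O(\eta)$. Moreover, for active $i$ and $s\ge1$,*

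$$\pi_{is}=1+\eta(g_{is}-y_{is})+O(\eta^2),\qquad n(D+1)p_{si}-(n+1)=\eta y_{is}+O(\eta^2).\tag{7}$$

**Proof.** An inactive consumer cannot give up more than her endowment. So $T_s:=\sum_{i\le n}\tau_{is}\le O(\eta^2)$ for every $s\ge0$.

Let $\gamma_{is}=a_{is}-p_s\cdot w_{is}$. For active $i$, this is $O(\eta)$, and it is $O(\eta^3)$ at date 0. We have $1-\mu_{is}=(\tau_{is}-\gamma_{is})/m_{is}$, while (3) says that $\sum_{s\ge0}\mu_{is}\tau_{is}\ge0$. Therefore

$$\sum_{i\le n}\sum_{s\ge0}\frac{\tau_{is}(\tau_{is}-\gamma_{is})}{m_{is}}\le\sum_{s\geq0}T_s\le O(\eta^2).\tag{8}$$

A term on the left is negative only if $\tau_{is}$ lies between $0$ and $\gamma_{is}$. In that case $m_{is}\geq\frac12$ and the term is $O(\eta^2)$. So every term is $O(\eta^2)$, and by (8) so is every $T_s$.

For $s\ge1$ we have $m_{is}=O(1)$, which gives $\tau_{is}=O(\eta)$. At date 0 we have $m_{i0}=O(1/\eta)$, which gives $\tau_{i0}=O(\eta^{1/2})$ and $\mu_{i0}\ge\frac12$. Then (3) gives $\tau_{i0}\ge-O(\eta)$. Since $T_0=O(\eta^2)$, we obtain $\tau_{i0}=O(\eta)$ and $\mu_{i0}=1+O(\eta^2)$.

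Expanding $\mu_{is}/\mu_{i0}$ gives the first formula in (7). The second follows from market clearing for good $i$ in state $s$:

$$np_{si}=\sum_{j\le n}\beta_{ji}(1+\tau_{js})+O(\eta^2)=\frac{n+1+\tau_{is}}{D+1}+O(\eta^2).\qquad■$$

Since $\sum_dp_{sd}=1$, every affine function of $p_s$ is the value of a bundle. By (7), we can therefore *prescribe* each entry of $\tilde V:=V/\eta^2$ in state $s$ to be any affine function of $y_{1s},\dots,y_{ns}$. The error is $O(\eta)$ times one plus the size of the coefficients. This remains true when $A$ is perturbed by at most $\eta^3$.

**Proof of Theorem 1(c).** *Step 1: choosing a reallocation.* Take $r\in R$ with $-r\notin R$. Consider the elements of $R$ of the form $(c_ir_i)_i$, with $c\ge0$, whose negatives are not in $R$. Let $r^*$ be one with the fewest non-zero components, and label those components $r_1^*,\dots,r_n^*$.

Up to scale, their only linear relation is $\sum_ir_i^*=0$. Indeed, suppose $\sum_{i\le n}c_ir^*_i=0$ with $c$ not constant. Then $((c_i-\min c)r_i^*)_i$ and $((\max c-c_i)r_i^*)_i$ belong to $R$ and have fewer non-zero components. So their negatives belong to $R$. Their sum is a positive multiple of $r^*$, which gives $-r^*\in R$, a contradiction.

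Hence $r_1^*,\dots,r^*_{n-1}$ are a basis of a subspace $N\subset\mathbb R^C$, and $2\le n\le\min\{I,C+1\}$. For box constraints we can start from an $r$ that involves a single asset, and then $n=2$.

*Step 2: the economy.* Let $N'$ be a complement of $N$, and let $\Lambda:\mathbb R^C\to\mathbb R^S$ be linear and injective. Make consumers $1,\dots,n$ active, with $g_i=\Lambda r_i^*$. Write $g=(g_1,\dots,g_n)$.

Fix $\lambda\in(0,1)$ so small that $|\bar y-g|\le\lambda|g|$ implies that $\bar y_1,\dots,\bar y_{n-1}$ and a fixed basis of $\Lambda N'$ are linearly independent. Prescribe

$$\tilde Vr_i^*=(1-\lambda)g_i-y_i\quad(i<n),\qquad\tilde V=\Lambda\ \text{ on }N'.\tag{9}$$

These equations hold up to $O(\eta)$. By summation, the first also holds for $i=n$.

We claim that for small $\eta$, no economy within $\eta^3$ of this one has an equilibrium. Otherwise, take a sequence of such equilibria with $\eta\to0$, $y\to\bar y$ and $\tilde V\to\bar V$. Put $d=g-\bar y$. For any $r\in R$ that vanishes on inactive consumers, (4), (7) and $\sum_ir_i=0$ give

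$$\sum_{i\le n}\big(g_i-y_i+O(\eta)\big)\cdot\tilde Vr_i\le0,\tag{10}$$

where the error does not depend on $r$. Taking $r=r^*$ and passing to the limit,

$$|d|^2\le\lambda\,d\cdot g.\tag{11}$$

In particular, $|d|\le\lambda|g|$.

*Step 3: removing the inactive consumers.* Each $\Theta_i$ is the sum of a polytope and $R_i$, and $y_i=\tilde V(\eta\theta_i)$. So there are $r_i'\in R_i$ with $\tilde Vr_i'\to\bar y_i$ for $i\le n$.

Consider $\tilde Vr'_1,\dots,\tilde Vr'_{n-1}$ together with the images under $\tilde V$ of a basis of $N'$. These are $C$ vectors with linearly independent limits. Hence, for small $\eta$, the map $\tilde V$ is injective and they form a basis of its range. The vector $\sum_{i\le n}\tilde Vr_i'$ lies in this range and tends to zero, so its coordinates in this basis tend to zero. By injectivity, there are $c_i\to0$ and $h\to0$ with

$$\sum_{i\le n}(1-c_i)r_i'=h .$$

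Each $(1-c_i)r_i'$ lies in $R_i$. Hoffman's lemma gives $r''\in R$, vanishing on inactive consumers, with $r_i''-(1-c_i)r_i'\to0$ for $i\le n$. Thus $\tilde Vr_i''\to\bar y_i$.

*Step 4: the contradiction.* Taking $r=r''$ in (10) gives $d\cdot\bar y\le0$, that is, $d\cdot g\le|d|^2$. With (11) and $\lambda<1$, this yields $d=0$.

By (9), $\bar V=-\lambda\Lambda$ on $N$ and $\bar V=\Lambda$ on $N'$. So $\bar V$ is injective, and $r_i''$ converges to the solution of $\bar Vr=g_i$, which is $-r_i^*/\lambda$. Since $R$ is a closed cone, $-r^*\in R$. This contradiction proves the claim.

*Step 5: positive payoffs.* Suppose that asset 1 is unconstrained for everyone. We can choose $r$ so that it does not involve asset 1. We can then choose $N'$ to contain the unit portfolio of asset 1, and let $\Lambda$ map this portfolio to $(1,\dots,1)$. Asset 1 now delivers $\eta^2$ units of every good in every state.

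Adding a fixed multiple of asset 1 to each other asset amounts to a change of portfolio coordinates that preserves every $\Theta_i$. It is also an invertible linear map of asset structures. It therefore carries our open set to another open set without equilibria. For a large multiple, the new set meets $\{A\gg0\}$. ■

### 6.3 NP-hardness

**Proof of Theorem 4.** We reduce from the NP-complete problem of deciding whether a graph has a cut with at least $K$ edges (Garey et al., 1976). We may assume that $K$ lies between 1 and the number of edges. Let the vertices be $1,\dots,k$, and let $\partial$ be the edge–vertex incidence matrix for some orientation. Choose a rational $\rho>0$ with $K-\frac23<\rho^2<K-\frac13$.

The constants in $O(\cdot)$ are now polynomial in the size of the graph. We take $\delta$ to be a sufficiently small inverse polynomial, and put $\eta=\delta^3$ and $\varepsilon=\eta^3$.

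*The economy.* There are two states $j'$ and $j''$ for each vertex $j$, one state for each edge, and one further state $*$. Write $\mathbf 1_s$ for the unit vectors of $\mathbb R^S$. Consumers 1 and 2 trade assets $1,\dots,k$ freely and cannot hold asset $k+1$. Consumers 3 and 4 can hold only asset $k+1$, and consumer 3 cannot sell it short.

Use the reference data with $n=I=D=4$ and

$$g_1=-g_2=g:=\sum_j\mathbf 1_{j'},\qquad g_3=-g_4=g':=2\rho\,\mathbf 1_* .$$

Write $y=y_1=-y_2$ and $y'=y_3=-y_4$. Put $c_j=2y_{j''}$. Let $f$ equal $2y/\delta$ on the edge states and zero elsewhere. Prescribe the columns of $\tilde V$ as

$$\tilde V^j=\mathbf 1_{j'}+c_j\mathbf 1_{j''}+\delta\sum_{\text{edges }e}\partial_{ej}\mathbf 1_e\quad(j\le k),\qquad t:=\tilde V^{k+1}=\tfrac12g'+f-y'.$$

In any economy within $\varepsilon$, the errors are $O(\delta^3)$ in $\tilde V^j$ and $O(\delta^2)$ in $t$. Fix such an economy.

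*An equilibrium gives a large cut.* Let $L$ be the span of $\tilde V^1,\dots,\tilde V^k$. We have $y=\sum_j\vartheta_j\tilde V^j$ with $\vartheta_j=\eta\theta_{1j}$, and $\pi_1-\pi_2\perp L$. By (7), $y$ is the projection onto $L$ of $g+O(\eta)$. The Gram matrix of the columns is $\operatorname{diag}(1+c_j^2)+O(\delta^2)$, so

$$\vartheta_j=\frac1{1+c_j^2}+O(\delta^2),\qquad c_j=2c_j\vartheta_j+O(\delta^2),\qquad f=2\partial\vartheta+O(\delta^2).\tag{12}$$

The first two equations put $c_j$ within $O(\delta^2)$ of $0$ or $\pm1$. So $\vartheta_j$ is within $O(\delta^2)$ of $1$ or $\frac12$. These two values define a cut, whose size is $|f|^2+O(\delta^2)$.

Next, $y'=\vartheta't$ with $\vartheta'\ge0$. Put

$$t_0:=t+y'=(1+\vartheta')t=\tfrac12g'+f+O(\delta^2).$$

Condition (2) gives $(\pi_3-\pi_4)\cdot t\le0$, and hence $(g'-y')\cdot t_0\le O(\eta)$. Since $y'\cdot t_0\le|t_0|^2$, we obtain

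$$|t_0-\tfrac12g'|^2\ge\rho^2-O(\eta).$$

Thus $|f|^2\ge\rho^2-O(\delta^2)$, and the cut has at least $K$ edges. If the graph has no such cut, we are in case (N).

*A large cut gives an equilibrium.* Suppose that there is a cut of size $K'\ge K$. Take as unknowns $y$, $y'$ and the date-0 transfers $\eta y_0$ and $\eta y_0'$ of consumers 1 and 3. Consumers 2 and 4 receive the opposite transfers. Use $f$ in place of the edge coordinates of $y$.

For unknowns of size $O(1)$, the clearing equations for goods are linear in $p$. They are a small perturbation of the reference system, so they have a unique normalized solution, which is positive and continuous in the unknowns. This determines $\pi$ and $\tilde V$. The last paragraph of the proof of Lemma 10 shows that (7) holds.

Let $\Pi_L$ and $\Pi_t$ be the orthogonal projectors onto $L$ and onto the line through $t$. Price assets $1,\dots,k$ with $\pi_1$ and asset $k+1$ with $\pi_3$. By (2), we have an equilibrium if $y'$ is a positive multiple of $t$ and

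$$y=\Pi_L\Big(y+\frac{\pi_1-\pi_2}{2\eta}\Big),\quad y'=\Pi_t\Big(y'+\frac{\pi_3-\pi_4}{2\eta}\Big),\quad y_0=-\pi_1\cdot y,\quad y_0'=-\pi_3\cdot y'.\tag{13}$$

Let $\tilde\Psi$ be the continuous map given by the right sides of (13), in our coordinates. Wherever $1/|t|=O(1)$, the computation that led to (12) shows that $\tilde\Psi=\Psi+O(\delta)$, where $\Psi$ is the map

$$y_{j''}\mapsto c_j\vartheta_j,\qquad y_{j'}\mapsto\vartheta_j,\qquad y_*\mapsto0,\qquad f\mapsto2\partial\vartheta,\qquad y'\mapsto\Pi_tg',$$

$$y_0\mapsto-y_*-\sum_j(y_{j'}+y_{j''}),\qquad y_0'\mapsto-\sum_{s\geq1}y'_s .$$

In these formulas $\vartheta_j=1/(1+c_j^2)$ and $t=\frac12g'+f-y'$ exactly.

The map $\Psi$ has a fixed point $\xi^*$ with $c_j=0$ on one side of the cut and $c_j=1$ on the other. There $|f|^2=K'$, and

$$y'=\omega t_0,\qquad t=(1-\omega)t_0,\qquad\text{where}\quad t_0=\tfrac12g'+f,\quad\omega=\frac{2\rho^2}{\rho^2+K'} .$$

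Since $K'-\rho^2>\frac13$, both $\omega$ and $1-\omega$ are at least an inverse polynomial.

The Jacobian $J$ of $\xi-\Psi(\xi)$ at $\xi^*$ is block triangular, with four blocks: $(y_{j''})_j$, then $((y_{j'})_j,y_*,f)$, then $y'$, then $(y_0,y_0')$. The first diagonal block is diagonal with entries $\pm1$. The second and fourth are identities. The third fixes $t$, and it maps each $h\perp t$ to

$$\frac{h}{1-\omega}+\frac{h\cdot g'}{|t|^2}\,t .$$

Hence $J^{-1}=O(1)$. The second derivatives of $\Psi$ are also $O(1)$ within an inverse-polynomial distance of $\xi^*$.

Consequently, there is a ball around $\xi^*$, of inverse-polynomial radius independent of $\delta$, that $\xi\mapsto\xi-J^{-1}(\xi-\Psi(\xi))$ maps into the concentric ball of half the radius. For small $\delta$, the map $\xi\mapsto\xi-J^{-1}(\xi-\tilde\Psi(\xi))$ sends the ball into itself. Brouwer's theorem gives a solution of (13) in the ball. If the radius is taken small enough, $y'$ is a positive multiple of $t$ there. So we are in case (Y).

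All the data have polynomial size and can be computed in polynomial time, and $1/\varepsilon$ is polynomial in $S$. ■
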